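# A Direct Proof of the Kusuoka Representation Criteria for Closed Families of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Noyan and Rudolf asserts that a coherent mapping on a closed family of $p$-integrable distributions is an infimum of mixtures of conditional value-at-risk, and that one mixture suffices under comonotone additivity and a density assumption. Their proof extends the mapping to all of $\mathcal L^p$ and then applies Kusuoka's theorem. We give a direct proof, based on one separation in $\mathbb R^n$, which needs neither step. For bounded distributions, and hence for $p=\infty$, it yields the theorem as stated. For every $p<\infty$ we show that the unrestricted statement is false, and we prove it under continuity conditions that are also necessary. Every valid instance of the theorem is therefore covered.

*Keywords*: Kusuoka representation; coherent risk measures; conditional value-at-risk; law invariance; comonotonicity

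---

## 1. Introduction

Conditional value-at-risk (CVaR) has a special place among the coherent risk measures of Artzner et al. (1999). By results of Kusuoka (2001) and Jouini et al. (2006), every law invariant coherent risk measure on the bounded variables of an atomless space is an infimum of CVaR mixtures. If it is comonotone additive, it is a single mixture.

The main theorem of Noyan and Rudolf (2015, Theorem 5.1; we follow the preprint version) carries these representations over to mappings defined only on a *closed family* of distributions, such as the finite discrete ones. Their proof extends the mapping to $\mathcal L^p$ and checks coherence of the extension using Sklar's theorem. It then transfers comonotone additivity by density and norm continuity, and finally invokes Kusuoka's theorem. The usual proof of that theorem in turn needs infinite-dimensional duality and, for $p=\infty$, the automatic Fatou property of Jouini et al. (2006). Kusuoka (2007), Tsukahara (2009) and Svindland (2010) give simplified proofs of these classical results. We know the first two of these papers only from their abstracts. The classical results concern functionals on a whole space, so the extension step is still required.

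We work on the given family throughout. To find a CVaR mixture that is nearly exact at a variable $Y$, we choose one finite partition adapted to $Y$ and separate two convex sets in $\mathbb R^n$. Sorting the coordinates of the separating vector gives the mixture. No extension, dual space, Fatou property or limit over partitions is involved, and the same argument serves all $p\in[1,\infty]$. For bounded distributions, the comonotone case takes one more paragraph. Kusuoka's theorem is obtained as a special case.

For $p<\infty$ the original statement needs a correction. The extension used by Noyan and Rudolf can take infinite values, and then neither norm continuity nor a Kusuoka representation is guaranteed. In fact both parts of the statement fail, even for real-valued mappings. We add two conditions which make each part an equivalence. They hold automatically when $p=\infty$, and whenever the extension is real-valued.

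Several of our ingredients are known.

- Approximation of conditional expectations by averages of equally distributed variables comes from Jouini et al. (2006) and Svindland (2010, proof of Lemma 1.3). For unbounded variables, see Gao et al. (2018, Proposition 4.3).
- Kania (2026, Lemma 2.7) obtains such an approximation in $\mathcal L^1$ by cyclic shifts. We shift the quantile function, which also gives uniform convergence for bounded variables.
- Sorting followed by summation by parts is standard for equally likely scenarios (Bertsimas and Brown, 2009; Noyan and Rudolf, 2015, Theorem 3.3).
- Finding a common minimizer by compactness in the comonotone case goes back to Kusuoka (2001).

Our contribution is the direct route from these elementary facts to the theorem, together with its exact range of validity.

Section 2 fixes notation and proves three short lemmas. Section 3 states and proves the theorem. Section 4 shows why the added conditions are needed, and Section 5 concludes.

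## 2. Notation and basic concepts

We fix an atomless probability space $(\Omega,\mathcal A,\Pi)$ and a value $p\in[1,\infty]$. The cumulative distribution function (CDF) of $V$ is $F_V$, and $\mathfrak F^p=\{F_V: V\in\mathcal L^p\}$. Relations between random variables hold almost surely. Larger outcomes, and larger values of a risk measure, are preferred.

A *copy* of $V$ is a variable with the same distribution, and an *average of copies* is the arithmetic mean of finitely many copies. The quantile function is $q_V(u)=\inf\{x:F_V(x)\ge u\}$ for $u\in(0,1)$. Every atomless space carries a standard uniform variable $U$ (see Föllmer and Schied, 2004), and $q_V(U)$ is a copy of $V$. This also applies to any event of positive probability, equipped with the conditional measure.

Variables $V,W$ are *comonotone* if $(V(\omega)-V(\omega'))(W(\omega)-W(\omega'))\ge0$ for almost all pairs $(\omega,\omega')$. Non-decreasing functions of a common variable are comonotone.

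For $V\in\mathcal L^1$ let

$$\mathrm{CVaR}_\alpha(V)=\frac1\alpha\int_0^\alpha q_V(u)\,du\quad(0<\alpha\le1),\qquad \mathrm{CVaR}_0(V)=\operatorname{ess\,inf}V.$$

As a function of $\alpha$, this is a continuous non-decreasing map from $[0,1]$ to $[-\infty,\mathbb EV]$, and it is finite for $\alpha>0$. We use the standard facts that CVaR is monotone, superadditive, positive homogeneous, translation invariant and comonotone additive (Pflug, 2000; McNeil et al., 2005). These properties are spelled out in Section 3. Superadditivity, applied to $Y=Z+(Y-Z)$, gives

$$\mathrm{CVaR}_\alpha(Z)\le \mathrm{CVaR}_\alpha(Y)+\tfrac1\alpha\,\mathbb E(Z-Y)^+\qquad(0<\alpha\le 1).\tag{1}$$

Let $\mathcal P$ be the set of probability measures on $[0,1]$, which is compact in the topology of weak convergence. The unit mass at $\alpha$ is $\delta_\alpha$. For $\mu\in\mathcal P$ and $t\in(0,1)$ put

$$\rho_\mu(V)=\int_{[0,1]}\mathrm{CVaR}_\alpha(V)\,\mu(d\alpha),\qquad \rho^t_\mu(V)=\int_{[0,1]}\mathrm{CVaR}_{\max(\alpha,t)}(V)\,\mu(d\alpha).$$

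The quantity $\rho^t_\mu(V)$ is continuous in $\mu$. By monotone convergence it decreases to $\rho_\mu(V)$ as $t\downarrow0$.

**Lemma 2.1** *If $V\in\mathcal L^1$ and $\Pi(A)=\alpha>0$, then $\mathbb E(V\mid A)\ge\mathrm{CVaR}_\alpha(V)$. Equality holds if $V$ takes its smallest values on $A$, for instance if $V=q_V(U)$ and $A=\{U\le\alpha\}$.*

**Proof.** The case $\alpha=1$ is trivial. Otherwise, with $c=q_V(\alpha)$,

$$\mathbb E\big((V-c)\mathbf 1_A\big)\ge\mathbb E\min(V-c,0)=\int_0^\alpha(q_V(u)-c)\,du.$$

Equality holds when $V\le c$ on $A$ and $V\ge c$ off $A$. □

**Lemma 2.2** *Let $V\in\mathcal L^p$, and let $B_1,\dots,B_n$ be disjoint events of positive probability. Let $\bar V$ equal $\mathbb E(V\mid B_i)$ on each $B_i$, and $V$ elsewhere. Then $\bar V$ is an $\mathcal L^p$-limit of averages of copies of $V$. The copies can be chosen to have the same conditional distribution as $V$ on each $B_i$, and to equal $V$ elsewhere.*

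**Proof.** First let $n=1$ and $B_1=\Omega$. With braces denoting the fractional part, put

$$T_kf(u)=\frac1k\sum_{j=1}^{k}f(\{u+j/k\}).$$

Then $T_kq_V(U)$ is an average of $k$ copies of $V$.

If $g$ is bounded and non-decreasing on $(0,1)$, both $T_kg(u)$ and $\int g$ lie between the lower and upper Riemann sums of $g$ on $k$ equal intervals. Hence $|T_kg-\int g|\le(\sup g-\inf g)/k$. This settles the case of bounded $V$. If $V$ is unbounded, then $p<\infty$, and truncations $g$ of $q_V$ make the last term of

$$\|T_kq_V-\mathbb EV\|_p\le\big\|T_kg-{\textstyle\int} g\big\|_p+2\|q_V-g\|_p$$

arbitrarily small.

In general, carry out this construction on each $B_i$ with the same $k$. For each $j$, paste the $j$th copies together and keep $V$ elsewhere. □

The last lemma is needed only for unbounded distributions.

**Lemma 2.3** *Let $\mu\in\mathcal P$ and $Y,Z_k\in\mathcal L^1$.*

*(i) If $\mathbb E(Z_k-Y)^+\to0$, then $\limsup_k\rho_\mu(Z_k)\le\rho_\mu(Y)$.*

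*(ii) Suppose that $\mu(\{0\})=0$ and $\rho_\mu(Y)>-\infty$. If the $Z_k$ are averages of copies of $Y$ and $Z_k\to V$ in $\mathcal L^1$, then $\rho_\mu(Z_k)\to\rho_\mu(V)$.*

**Proof.** By (1) we have $\rho_\mu(Z_k)\le\rho_\mu^t(Z_k)\le\rho^t_\mu(Y)+\mathbb E(Z_k-Y)^+/t$. Letting $k\to\infty$ and then $t\downarrow0$ proves (i).

In (ii), inequality (1) gives $\mathrm{CVaR}_\alpha(Z_k)\to\mathrm{CVaR}_\alpha(V)$ for $\alpha>0$. Since $\mathrm{CVaR}_\alpha(Y)\le\mathrm{CVaR}_\alpha(Z_k)\le\mathbb EY$, dominated convergence applies. □

## 3. Coherent mappings and Kusuoka representations

We first restate the definitions of Noyan and Rudolf (2015) in terms of random variables. For a family $\mathcal F\subset\mathfrak F^p$ let $\mathcal Z=\{V:F_V\in\mathcal F\}$. The family is *closed* if $\mathcal Z$ is a convex cone containing the constants. No topological closedness is implied. The family is *$p$-dense* if every quantile function from $\mathfrak F^p$ is an $\mathcal L^p$-limit of quantile functions from $\mathcal F$.

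For a mapping $\varphi:\mathcal F\to[-\infty,\infty]$ on a closed family we write $\varphi(V)$ for $\varphi(F_V)$. The mapping is *coherent* if the following hold for all $V,W\in\mathcal Z$.

- *Normalized*: $\varphi(0)=0$.
- *Monotone*: $\varphi(V)\le\varphi(W)$ if $F_V\ge F_W$, and in particular if $V\le W$.
- *Superadditive*: $\varphi(V+W)\ge\varphi(V)+\varphi(W)$ whenever the right side is defined.
- *Positive homogeneous*: $\varphi(\lambda V)=\lambda\varphi(V)$ for $\lambda>0$.
- *Translation invariant*: $\varphi(V+c)=\varphi(V)+c$ for $c\in\mathbb R$.

It is *comonotone additive* if $\varphi(V+W)=\varphi(V)+\varphi(W)$ for comonotone $V,W\in\mathcal Z$.

The two Kusuoka representations are

$$\varphi(V)=\inf_{\mu\in\mathcal M}\rho_\mu(V)\quad\text{for all }V\in\mathcal Z,\tag{2}$$

where $\emptyset\ne\mathcal M\subset\mathcal P$, and

$$\varphi(V)=\rho_\mu(V)\quad\text{for all }V\in\mathcal Z,\tag{3}$$

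where $\mu\in\mathcal P$. The right sides define law invariant coherent risk measures on all of $\mathcal L^p$, so either formula exhibits $\varphi$ as the restriction of such a risk measure.

Theorem 5.1 of Noyan and Rudolf asserts that (2) is equivalent to coherence. For $p$-dense families it also asserts that (3) is equivalent to coherence and comonotone additivity. The following conditions supply what is missing when $p<\infty$.

- **(A)** *Upper semicontinuity.* If $Y,Z_k\in\mathcal Z$ and $\|(Z_k-Y)^+\|_p\to0$, then $\limsup_k\varphi(Z_k)\le\varphi(Y)$.
- **(B)** *Diversification.* Let $Y\in\mathcal Z$ be unbounded below, with $\varphi(Y)>-\infty$. If averages $Z_k$ of copies of $Y$ converge to $\mathbb EY$ in $\mathcal L^p$, then $\varphi(Z_k)\to\mathbb EY$.

**Theorem 3.1** *Let $p\in[1,\infty]$, let $\mathcal F\subset\mathfrak F^p$ be a closed family, and let $\varphi:\mathcal F\to[-\infty,\infty]$.*

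*(i) The mapping $\varphi$ has a representation (2) if and only if it is coherent and satisfies (A).*

*(ii) The mapping $\varphi$ has a representation (3) if and only if it is coherent, is comonotone additive, and satisfies (A) and (B).*

*For $p=\infty$, conditions (A) and (B) can be omitted.*

The last assertion is immediate. For $p=\infty$, condition (B) is vacuous, and (A) follows from coherence because $Z_k\le Y+\|(Z_k-Y)^+\|_\infty$. In proving both parts we use the set

$$\mathcal M=\{\mu\in\mathcal P:\rho_\mu\ge\varphi\text{ on }\mathcal Z\}.\tag{4}$$

### 3.1 Proof of part (i)

A mapping of the form (2) inherits coherence from CVaR, and it satisfies (A) by Lemma 2.3(i).

Conversely, let $\varphi$ be coherent and satisfy (A). It never takes the value $+\infty$, as we see by applying (A) to $V/k\to0$. It suffices to show that

$$\text{if }Y\in\mathcal Z\text{ and }\varphi(Y)<0,\text{ then }\rho_\mu(Y)\le0\text{ for some }\mu\in\mathcal M.$$

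Indeed, applying this to $Y=V-r$ for every real $r>\varphi(V)$ gives (2).

*Partition.* The set $\mathcal C=\{Z\in\mathcal Z:\varphi(Z)\ge0\}$ is a convex cone that contains all copies of its members. By (A) there is an $\varepsilon>0$ such that

$$\|(Z-Y)^+\|_p\ge\varepsilon\quad\text{for all }Z\in\mathcal C.\tag{5}$$

Take a simple variable $S$ with $\|Y-S\|_p<\varepsilon/2$, and let $B_1,\dots,B_n$ be its level sets of positive probability. A bar will denote conditional expectation on this partition. Since $\|\bar Y-S\|_p\le\|Y-S\|_p$, we have $\|\bar Y-Y\|_p<\varepsilon$.

No $Z\in\mathcal C$ satisfies $\bar Z\le\bar Y$. Otherwise, Lemma 2.2 would give $Z_k\in\mathcal C$ with $Z_k\to\bar Z$, and for large $k$

$$\|(Z_k-Y)^+\|_p\le\|Z_k-\bar Z\|_p+\|\bar Y-Y\|_p<\varepsilon,$$

contrary to (5).

*Separation.* Let $m(V)=(\mathbb E(V\mathbf 1_{B_i}))_{i=1}^n$. We have just shown that the convex sets $m(\mathcal C)$ and $m(Y)-\mathbb R^n_+$ are disjoint. Hence some non-zero $w\in\mathbb R^n$ satisfies $w\cdot m(Z)\ge w\cdot(m(Y)-x)$ for all $Z\in\mathcal C$ and $x\in\mathbb R^n_+$. Since $\mathcal C$ and $\mathbb R^n_+$ are cones, it follows that $w\ge0$ and

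$$w\cdot m(Y)\le0\le w\cdot m(Z)\quad\text{for all }Z\in\mathcal C.\tag{6}$$

*Sorting.* Relabel the cells so that $w_1\ge\dots\ge w_n$, and put

$$w_{n+1}=0,\qquad A_j=B_1\cup\dots\cup B_j,\qquad\alpha_j=\Pi(A_j),\qquad\mu_j=\alpha_j(w_j-w_{j+1}).$$

The $\mu_j$ are non-negative and not all zero, so we may rescale $w$ to make $\mu=\sum_j\mu_j\delta_{\alpha_j}$ a probability measure. Summation by parts and Lemma 2.1 give

$$w\cdot m(V)=\sum_{j=1}^n\mu_j\,\mathbb E(V\mid A_j)\ge\rho_\mu(V).\tag{7}$$

By (6), therefore, $\rho_\mu(Y)\le0$.

It remains to check that $\mu\in\mathcal M$. Let $U$ be conditionally uniform on $(\alpha_{j-1},\alpha_j)$ given $B_j$, where $\alpha_0=0$. Then $U$ is standard uniform and $A_j=\{U\le\alpha_j\}$. For $Z\in\mathcal C$, the copy $q_Z(U)$ lies in $\mathcal C$ and gives equality in (7). Thus (6) yields

$$\rho_\mu(Z)=w\cdot m(q_Z(U))\ge0.$$

Taking $Z=V-\varphi(V)$ shows that $\rho_\mu(V)\ge\varphi(V)$ whenever $\varphi(V)$ is finite. For $\varphi(V)=-\infty$ this inequality is trivial. □

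The proof also shows that finitely supported measures on $(0,1]$ suffice in (2).

### 3.2 Proof of part (ii)

A mapping of the form (3) is coherent and comonotone additive, and it satisfies (A) by part (i). If it is finite at a variable that is unbounded below, then $\mu(\{0\})=0$. Hence (B) follows from Lemma 2.3(ii).

For the converse, let $\mathcal Z_0=\{Y\in\mathcal Z:\varphi(Y)>-\infty\}$. By the proof of part (i), representation (2) holds with the set (4). This set is compact, being defined by the closed conditions $\rho^t_\mu(Z)\ge\varphi(Z)$ for $Z\in\mathcal Z$ and $t\in(0,1)$.

For $Y\in\mathcal Z_0$, the function $\mu\mapsto\rho_\mu(Y)$ is continuous on $\mathcal M$. This is clear if $Y$ is bounded below, since the integrand is then finite and continuous on $[0,1]$. The other case is treated in (a) below. Consequently,

$$\mathcal M_Y=\{\mu\in\mathcal M:\rho_\mu(Y)=\varphi(Y)\}$$

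is non-empty and compact. Given $Y_1,\dots,Y_n\in\mathcal Z_0$, let $Y=\sum_iq_{Y_i}(U)\in\mathcal Z_0$ and take $\mu\in\mathcal M_Y$. Comonotone additivity gives

$$\sum_{i=1}^n\big(\rho_\mu(Y_i)-\varphi(Y_i)\big)=\rho_\mu(Y)-\varphi(Y)=0.$$

Every term is non-negative, so $\mu$ belongs to every $\mathcal M_{Y_i}$. By compactness, a single $\mu$ satisfies $\rho_\mu=\varphi$ on all of $\mathcal Z_0$.

If every member of $\mathcal Z$ is bounded below, then $\mathcal Z_0=\mathcal Z$ and the proof is finished. Otherwise two points remain.

*(a) Continuity when $Y\in\mathcal Z_0$ is unbounded below.* Here $p<\infty$, and no measure in $\mathcal M$ has an atom at $0$. We may assume that $Y=q_Y(U)$. For $t\in(0,1)$, apply Lemma 2.2 to the single event $\{U>t\}$. It gives an average $Z_t$ of copies of $Y$ within $\mathcal L^p$-distance $t$ of

$$Y\mathbf 1_{\{U\le t\}}+\mathbb E(Y\mid U>t)\,\mathbf 1_{\{U>t\}}.$$

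As $t\downarrow0$ we have $Z_t\to\mathbb EY$ in $\mathcal L^p$, so $\varphi(Z_t)\to\mathbb EY$ by (B).

Moreover, $Z_t=Y$ on $\{U\le t\}$ and $Z_t\ge q_Y(t)$ elsewhere. Thus $\mathrm{CVaR}_\alpha(Z_t)=\mathrm{CVaR}_\alpha(Y)$ for $\alpha\le t$. Since $\mathbb EZ_t=\mathbb EY$, for all $\alpha\in(0,1]$ we get

$$0\le\mathrm{CVaR}_{\max(\alpha,t)}(Y)-\mathrm{CVaR}_\alpha(Y)\le\mathbb EY-\mathrm{CVaR}_\alpha(Z_t).$$

Integration against any $\nu\in\mathcal M$ gives $0\le\rho^t_\nu(Y)-\rho_\nu(Y)\le\mathbb EY-\varphi(Z_t)$. Hence $\nu\mapsto\rho_\nu(Y)$ is a uniform limit of continuous functions on $\mathcal M$.

*(b) Equality when $\varphi(Y)=-\infty$.* Every such $Y$ is unbounded below. We are therefore done if the measure $\mu$ found above has an atom at $0$. If $\mathcal Z_0$ contains only constants, we can take $\mu=\delta_0$. So suppose that $\mu(\{0\})=0$ and that $X=q_X(U)\in\mathcal Z_0$ is not constant.

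For $t\in(0,1)$, apply Lemma 2.2 to $\{U\le t\}$ and $\{U>t\}$. It gives averages $X_k$ of copies of $X$ converging to $a+b\mathbf 1_{\{U>t\}}$, where $b>0$. As $X_k\in\mathcal Z_0$, we have $\rho_\mu(X_k)=\varphi(X_k)\le\rho_\nu(X_k)$ for every $\nu\in\mathcal M$. Pass to the limit, using Lemma 2.3(ii) on the left and Lemma 2.3(i) on the right. Since $t$ is arbitrary, $\rho_\mu(\mathbf 1_A)\le\rho_\nu(\mathbf 1_A)$ for every event $A$.

The quantile function of $\mathbf 1_{\{Y>x\}}$ is $\mathbf 1_{\{q_Y>x\}}$. Tonelli's theorem thus gives

$$\rho_\mu(Y)=\int_0^\infty\rho_\mu(\mathbf 1_{\{Y>x\}})\,dx-\int_{-\infty}^0\big(1-\rho_\mu(\mathbf 1_{\{Y>x\}})\big)\,dx,$$

where the first integral is at most $\mathbb EY^+$. The same formula holds for $\nu$. We conclude that $\rho_\mu(Y)\le\inf_{\nu\in\mathcal M}\rho_\nu(Y)=\varphi(Y)=-\infty$. □

### 3.3 Cases where the conditions are automatic

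**Corollary 3.1** *Let $\varphi$ be a coherent mapping on a closed family $\mathcal F\subset\mathfrak F^p$. Suppose that all distributions in $\mathcal F$ are bounded, or that $\varphi$ is the restriction of a monotone norm-continuous mapping $\rho:\mathcal L^p\to\mathbb R$. Then $\varphi$ has a representation (2). If $\varphi$ is also comonotone additive, it has a representation (3).*

**Proof.** Formulas (2) and (3) do not involve $p$, so in the first case we apply Theorem 3.1 with $p=\infty$. In the second case, (A) follows from $\varphi(Z_k)\le\rho(Y+(Z_k-Y)^+)\to\varphi(Y)$, and (B) follows from continuity at the constant $\mathbb EY$. □

The first case includes the family of finite discrete distributions, and so gives Corollary 5.1 of Noyan and Rudolf (2015) on functional coherence. For $\mathcal F=\mathfrak F^\infty$ it is Kusuoka's theorem without a Fatou assumption. The second case applies whenever $\varphi$ has a real-valued coherent extension to $\mathcal L^p$, because real-valued coherent risk measures on $\mathcal L^p$ are norm continuous (Ruszczyński and Shapiro, 2006, Proposition 3.1).

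## 4. The role of the continuity conditions

The first example shows that, without (A), both parts of the theorem fail for every finite $p$. Related functionals, which add a tail term to the mean, appear in Chen et al. (2022, Example 2.1).

**Example 4.1** *Let $p<\infty$, and let $\mathcal Z$ consist of those $V\in\mathcal L^p$ for which the sequence $\mathrm{CVaR}_{1/k}(V)/\log k$, $k\ge2$, is bounded. Let $\ell(V)$ be its limit along a fixed free ultrafilter. The corresponding family is closed and $p$-dense. The mapping $\varphi(V)=\mathbb EV+\ell(V)$ is real-valued, coherent and comonotone additive, but has no representation (2) or (3).*

**Proof.** The family is closed because CVaR is coherent and bounded above by the mean. It is $p$-dense because it contains all bounded distributions. The functional $\ell$ inherits monotonicity, superadditivity, positive homogeneity and comonotone additivity from CVaR. It also vanishes on bounded variables and satisfies $\ell(V+c)=\ell(V)$. Hence $\varphi$ is coherent and comonotone additive.

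For $Y=\log U$ we have $\mathrm{CVaR}_\alpha(Y)=\log\alpha-1$, so $\varphi(Y)=-2$. The bounded variables $Z_k=\max(Y,-k)$ converge to $Y$ in $\mathcal L^p$, while $\varphi(Z_k)=\mathbb EZ_k\to-1$. Thus the necessary condition (A) fails. □

**Remark 4.1** Condition (B) can be omitted from Theorem 3.1(ii) if $\mathcal Z$ is stable under $Y\mapsto\max(Y,-k)$, as it is for $\mathcal F=\mathfrak F^p$. To see this, apply the theorem to the variables in $\mathcal Z$ that are bounded below. Then let $k\to\infty$ in $\varphi(\max(Y,-k))=\rho_\mu(\max(Y,-k))$, using monotonicity and (A) on both sides.

**Remark 4.2** Lemma 2.2 explains why density plays no role. If $\mathcal Z$ contains a non-constant variable, the construction in (b) shows that its norm closure contains every indicator. This closure is a convex cone containing the constants, so it contains all simple variables and equals $\mathcal L^p$. By the standard inequality $\|q_V-q_W\|_p\le\|V-W\|_p$, the family is $p$-dense.

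The second example shows that (B) does not follow from the other hypotheses when $p=1$. Its additivity argument is the one behind the traces of Dixmier (1966).

**Example 4.2** *Let $p=1$ and $q_X(u)=-1/\big(u(2-\log u)^2\big)$. Put $d(\alpha)=\mathbb EX-\mathrm{CVaR}_\alpha(X)$, fix $\alpha_0>0$ with $d(\alpha_0)\ge1$, and let*

$$r_\alpha(V)=\frac{\mathbb EV-\mathrm{CVaR}_\alpha(V)}{d(\alpha)},\qquad r(V)=\sup_{0<\alpha\le\alpha_0}r_\alpha(V).$$

*Let $\mathcal Z$ consist of the integrable $V$ that are bounded above and satisfy $\lim_{\alpha\downarrow0}r_\alpha(V)=r(V)<\infty$. The corresponding family is closed and $1$-dense. The mapping $\varphi(V)=\mathbb EV-r(V)$ is additive and has a representation (2), but has no representation (3).*

**Proof.** Write $G_V(\alpha)=\int_0^\alpha q_V(u)\,du$. Then $G_X(\alpha)=-1/(2-\log\alpha)$, so $\alpha\, d(\alpha)\log(1/\alpha)\to1$ as $\alpha\downarrow0$. Hence $r(V)=\lim_{\alpha\downarrow0}G_V(\alpha)\log\alpha$ for $V\in\mathcal Z$.

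Only sums need attention in checking closedness. Let $V,W\in\mathcal Z$, translated so that $V,W\le0$. Superadditivity of CVaR gives $r(V+W)\le r(V)+r(W)$. For $\alpha<1/2$, take events of probability $\alpha$ on which $V$ and $W$, respectively, take their smallest values. Let $C$ be an event of probability $2\alpha$ containing both. By Lemma 2.1,

$$G_{V+W}(2\alpha)\le\mathbb E\big((V+W)\mathbf 1_C\big)\le G_V(\alpha)+G_W(\alpha).$$

Since $\log(2\alpha)/\log\alpha\to1$, this yields $\liminf_{\alpha\downarrow0}r_\alpha(V+W)\ge r(V)+r(W)$. Thus the family is closed and $r$ is additive. As $X\in\mathcal Z$, Remark 4.2 gives density.

Representation (2) holds with the measures $(1-1/d(\alpha))\delta_1+(1/d(\alpha))\delta_\alpha$ for $0<\alpha\le\alpha_0$. However, $\varphi$ equals $\mathbb EX-1$ at every average of copies of $X$. By Lemma 2.2, condition (B) fails. □

## 5. Conclusion and future research

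Averaging copies and separating in $\mathbb R^n$ produce Kusuoka representations directly on a closed family, and the coherent extension then follows from the formula. For bounded distributions, coherence alone is enough, with comonotone additivity added for a single mixture. For unbounded distributions, (A) and (B) are exactly the further conditions required.

Our argument uses closedness under sums for all couplings. Kania (2026) treats dyadic empirical distributions, which lack this property. It would be useful to know which smaller classes of couplings still force a representation.
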